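\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Shift}{\mathrm{Shift}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks
\title{The Oracle Complexity of\\ Distributionally Robust Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
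\maketitle

\begin{abstract}
In a Distributionally Robust Nash Equilibrium (DRNE), each player responds
optimally to the opponents under the worst distribution in a private ambiguity
set. We study the oracle complexity of this problem for nonsmooth games that are
monotone whenever the distributions are held fixed. The answer depends on one
number per player: the largest risk premium $\gamma_i$ that the player assigns to
a unit subgaussian loss. For a game with $m$ scenarios, we find an
$\epsilon$-DRNE with $m\exp(\tilde\cO(1+\sum_i\gamma_i^2/\epsilon^2))$ oracle
calls, in any dimension and for arbitrary convex ambiguity sets. We then prove
that this exponent is optimal up to logarithmic factors for \emph{every} choice
of permutation-invariant ambiguity sets, in the range
$\log m\lesssim\gamma_i^2/\epsilon^2\le\sqrt m$. This covers the simplex,
divergence balls around the empirical distribution, and Conditional
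Value-at-Risk. Under $\mu$-strong monotonicity, both bounds hold with
$\epsilon\max\{\epsilon,\mu\}$ in place of $\epsilon^2$.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Monotone games are the standard setting in which the equilibria of large
multi-agent systems can be computed, and random costs do not change this.
Consider the Stochastic Nash Equilibrium problem
\begin{equation}\label{SNE}\tag{SNE}
\min_{x_i\in K_i}\ \sum_{j=1}^m p_{ij}f_{ij}(x_i,x_{-i}),\qquad i=1,\dots,n.
\end{equation}
Here $x_i$ is the strategy of player $i$, $x_{-i}$ lists the other strategies,
$f_{ij}$ is the cost of player $i$ in scenario $j$, and $p_i=[p_{ij}]_{j=1}^m$ is
a known probability vector. If this game is monotone, stochastic approximation
solves it with a number of samples that is polynomial in the inverse accuracy and
independent of the dimension.

A player who only knows that $p_i$ lies in an ambiguity set $P_i$ faces instead
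\begin{equation}\label{DRNE}\tag{DRNE}
\min_{x_i\in K_i}\ J_i(x_i,x_{-i}),\qquad
J_i(x)\triangleq\max_{p_i\in P_i}\sum_{j=1}^m p_{ij}f_{ij}(x).
\end{equation}
Alizadeh, Farsi and Jalilzadeh \cite{AFJ} set out to solve \eqref{DRNE} for
high-dimensional, nonsmooth costs that are monotone in the strategies. They pass
to a Variational Inequality (VI) in $(x,p)$ and derive an
$\tilde\cO(\epsilon^{-2})$ bound. That analysis needs monotonicity in $(x,p)$
jointly, which monotonicity in $x$ does not provide (Example~\ref{ex}). The
underlying question therefore remains: \emph{if \eqref{SNE} is monotone for every
admissible $p$, what does it cost to solve \eqref{DRNE}?}

\textbf{Contributions.} Let $\gamma_i$ be the subgaussian radius of $P_i$
(Definition~\ref{def:gamma}) and let $\Gamma^2=\sum_i\gamma_i^2$. For instance,
$\gamma_i^2$ has order $\rho$ for a Kullback--Leibler ball of radius $\rho$ and
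order $\log m$ for the simplex.
\begin{enumerate}
\item We give an algorithm that finds an $\epsilon$-DRNE with
$m\exp(\tilde\cO(1+\Gamma^2/\epsilon^2))$ oracle calls
(Theorem~\ref{th:upper}). It requires neither smoothness, weak coupling, nor
monotonicity of the robust game. To our knowledge, it is the first guarantee for
this class that does not depend on the dimension.
\item For every choice of permutation-invariant ambiguity sets, we prove that all
randomized algorithms need $\exp(\Omega(\Gamma^2/\epsilon^2))$ calls when
$\log m\lesssim\gamma_i^2/\epsilon^2\le\sqrt m$ (Theorem~\ref{th:lower}). This
holds for each $n\ge2$, even if every game \eqref{SNE} has a convex quadratic
potential.
\end{enumerate}
Thus the familiar factor $\epsilon^{-2}$ does govern DRNE, but it appears in the
exponent. For simplex ambiguity, which is used in the experiments of \cite{AFJ},
the worst-case complexity is $m^{\tilde\Theta(n/\epsilon^2)}$.

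After a review of earlier work, Section~\ref{sec:vi} examines the VI
reformulation and fixes the accuracy measure. Section~\ref{sec:pre} contains the
assumptions, and Section~\ref{sec:alg} the algorithm and both theorems.
Section~\ref{sec:app} evaluates the bounds for common models of risk.

\subsection{Related Works}
Equilibria of convex games solve VIs \cite{FP}, and stochastic monotone VIs admit
$\cO(\epsilon^{-2})$ methods \cite{JNT}. General fixed point problems are much
harder. Hirsch, Papadimitriou and Vavasis \cite{HPV} proved a query lower bound
exponential in the dimension. Babichenko \cite{Bab} extended it to randomized
algorithms, and Rubinstein \cite{Rub} to constant accuracy in the Euclidean norm.
Our lower bound combines Rubinstein's result with the imitation device used in
\cite{Bab,Rub}. Its new part shows that any symmetric ambiguity set can encode
such a problem in dimension $\gamma_i^2/\epsilon^2$.

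The algorithm also has precedents. Enumerating sampled candidates and testing
them underlies the schemes of \cite{LMM,Bar}, and the sampling principle is
Maurey's \cite{Pis}. Geometrically increasing regularization was used by
Allen-Zhu \cite{AZ}, and for minimax problems by Chen and Luo \cite{CL}. Our
averaging map is an implicit variant of mean shift \cite{FH}. Cohen et al.\
\cite{CDPW} compress sets of small metric entropy continuously, using random
projections and Lipschitz extension. We need a compression that is also stable
when the set changes, so that its cost adds over successive scales.
Lemma~\ref{lem:shift} supplies this.

\textbf{Distributionally Robust Nash Equilibrium (DRNE).} Existence for
continuous games is studied in \cite{LXYZ}, VI formulations and their
monotonicity in \cite{SSC}, and smoothing methods for risk-averse equilibria in
\cite{LSS}. Pantazis et al.\ \cite{PBG} point out that the VI of a heterogeneous
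robust game can be nonmonotone. The convergence rates that we know of exclude
this case. They use monotonicity of the joint operator \cite{AFJ}, assume that
the risk-averse game is strongly monotone \cite{WSZJ}, or take the robustness
weak enough to preserve strong monotonicity \cite{WPGZJ}. For finite games with
coherent risk measures, Gangwani and Sinha \cite{GS} give a quasi-polynomial
scheme and prove PPAD-completeness. Their scheme uses small supports over pure
actions, and their hardness is already present with one scenario. Here the
strategy sets are arbitrary convex sets and every fixed-distribution game is
tractable, so the difficulty comes from ambiguity alone.

\section{Variational Inequality Reformulation of DRNE}\label{sec:vi}

Put $K=\prod_iK_i$ and $P=\prod_iP_i$. The operator of \eqref{SNE} is
\[
F_p(x)\triangleq\prod_{i=1}^n\Big(\sum_{j=1}^m p_{ij}\,\partial_{x_i}f_{ij}(x)\Big).
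\]
In \cite{AFJ}, problem \eqref{DRNE} is written as the VI on $K\times P$ with
operator $F(x,p)=F_p(x)\times\{[-f_{ij}(x)]_{i,j}\}$. Progress at $z=(x,p)$ is
measured by the Minty gap $\sup_{z'}\sup_{g\in F(z')}\langle g,z-z'\rangle$.

\begin{example}\label{ex}
Let $n=m=2$ and $K_i=[-1,1]$, let $P_i$ be the simplex, and let
$f_{ij}(x)=(-1)^j(x_1+x_2)$. Each $F_p$ is constant, hence monotone. With
$s_i=p_{i2}-p_{i1}$,
\[
\langle F(z'),z-z'\rangle=\sum_i s_i'(x_i-x_i')-(x_1'+x_2')\sum_i(s_i-s_i').
\]
At $x'=s'=\pm(1,1)$ this equals $2\pm(x_1+x_2-2s_1-2s_2)$. The Minty gap is thus
at least $2$ everywhere, including at the equilibria. So monotonicity of $F$ is
an additional hypothesis in the rate of \cite{AFJ}; it does not follow from
Assumption~1(iii) there.
\end{example}

\textbf{Gap Function.} We measure instead the total gain from unilateral
deviations \cite{NI}:
\[
\Gap(x)\triangleq\sum_{i=1}^n\Big(J_i(x)-\min_{y_i\in K_i}J_i(y_i,x_{-i})\Big).
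\]
It vanishes exactly at the equilibria. We call $x\in K$ an
\emph{$\epsilon$-DRNE} if $\Gap(x)\le\epsilon$.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, $\mathcal P_K$ is the
projection onto $K$, $\Delta_m$ is the probability simplex, and $\KL$ is relative
entropy. An $r$-net of a set $X$ is a set, not necessarily inside $X$, that has a
point within distance $r$ of each point of $X$.

\begin{assumption}\label{as:mon}
(i) The sets $K_i\subset\R^{n_i}$ and $P_i\subseteq\Delta_m$ are nonempty, convex
and compact. (ii) Each $f_{ij}$ is continuous on $\R^{n_i}\times K_{-i}$ and
convex in $x_i$. (iii) For some $\mu\in[0,1]$ and every $p\in P$, we have
$\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2$ whenever $x,x'\in K$, $g\in F_p(x)$
and $g'\in F_p(x')$.
\end{assumption}

The merely monotone case is $\mu=0$. The next assumption fixes the units.

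\begin{assumption}\label{as:bd}
The diameter of $K$ is at most $1$. On $K$, the elements of
$\partial_{x_i}f_{ij}$ have norm at most $L_i$, where $\sum_iL_i^2\le1$, and each
$f_{ij}$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$.
\end{assumption}

An algorithm knows the sets and the constants. An \emph{oracle call} at
$(i,j,x)$, with $x\in K$, returns $f_{ij}(x)$ and a fixed subgradient
$g_{ij}(x)\in\partial_{x_i}f_{ij}(x)$. For a target accuracy $\epsilon\in(0,1]$
we set
\[
\eta\triangleq\sqrt{\epsilon\max\{\epsilon,\mu\}},
\]
so $\eta=\epsilon$ when $\mu=0$.

\begin{definition}[Subgaussian radius]\label{def:gamma}
Fix nominal distributions $q_i\in\Delta_m$ with positive entries, and put
\[
\gamma_i\triangleq\max\Big\{\sum_j(p_{ij}-q_{ij})X_j:\ p_i\in P_i,\ X\in\R^m,\
\sum_jq_{ij}e^{X_j^2}\le2\Big\},\qquad \Gamma^2\triangleq\sum_i\gamma_i^2 .
\]
\end{definition}

\begin{remark}
The constraint says that the loss $X$ has subgaussian norm at most one under
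$q_i$. Thus $\gamma_i$ is the most that player $i$ would pay, beyond the nominal
mean, to avoid such a loss. It does not depend on the costs $f_{ij}$.
\end{remark}

\section{Proposed Method}\label{sec:alg}

Suppose that $x(p)$ is an approximate equilibrium of \eqref{SNE} that depends
\emph{continuously} on $p$. By Kakutani's theorem, some $p^*$ is a worst case at
$x(p^*)$, and this point is then an approximate DRNE. It is therefore enough to
cover the range of $x(\cdot)$ by a short list and to test its members. Covering
the Tikhonov-regularized equilibria directly leads to an exponent of order
$\epsilon^{-4}$. To reach $\epsilon^{-2}$, we deform the selection $x(\cdot)$ at
logarithmically many scales, keeping it continuous while making its range easier
to cover. The resulting \textbf{Proximal Mean Shift for DRNE (PMS-DRNE)}
algorithm has two subroutines.

\textbf{Proximal step.} Put $\theta_i=\min\{\gamma_i,1\}$. The routine
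$\Prox(y,\lambda)$ starts from $x^0=y$ and returns $x^k$, where
\begin{equation}\label{prox}
x^{t+1}=\mathcal P_K\Big(\tfrac{t}{t+1}x^t+\tfrac1{t+1}(y-\lambda G^t)\Big),
\qquad G^t_i=g_{ij'}(x^t)+a\,g_{ij}(x^t).
\end{equation}
The variables $j,j',a$ are drawn independently for every $i$ and $t$. The indices
$j,j'$ have law $q_i$. For $l=1,2,\dots$, the weight $a$ takes each of the values
$\pm4l/\theta_i$ with probability $\theta_i^22^{-l-2}$. With the remaining
probability $1-\theta_i^2/2$ it is $0$. No $p\in P$ is supplied to this routine.
Nevertheless, for each $p$ it has a controlled chance of behaving as if it had
sampled from $p$.

\textbf{Mean shift step.} Let $\nu$ be a positive probability vector on a finite
set $Z\subset K$, and let $\beta>0$. For a probability vector $\pi$ on $Z$, write
$\bar\pi=\sum_z\pi_zz$. Let $\pi_{\nu,x}$ minimize the strictly convex function
\begin{equation}\label{energy}
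\mathcal E_{\nu,x}(\pi)\triangleq\KL(\pi\|\nu)+\beta\sum_z\pi_z\|z-x\|^2
+\beta\|\bar\pi-x\|^2,
\end{equation}
and put $\Psi_\nu(x)\triangleq\bar\pi_{\nu,x}$. The routine $\Shift(\nu,\beta,T)$
draws $\hat x_0$ from $\nu$. It takes $\hat x_{t+1}$ to be the average of
$24\cdot4^t$ independent draws from $\pi_{\nu,\hat x_t}$, and returns $\hat x_T$.
It makes no oracle calls.

\textbf{Parameters.} For an integer $\ell\ge2$, put
\[
\tau=\frac{\eta}{52\ell^2},\qquad k=\lceil50/\tau^2\rceil,\qquad
h=6k\Gamma^2+\ell,\qquad H=320\ell^3h .
\]
Choose the least $\ell$ such that
\begin{equation}\label{ell}
2^\ell\ge\max\{120H,\ 8n\Lambda/\epsilon\}.
\end{equation}
Then $\ell=\cO(\log(n\Lambda(2+\Gamma)/\epsilon))$, and $\tilde\cO,\tilde\Theta$
hide powers of this logarithm. Stage $s$ uses
\[
\lambda_s=2^{3-s}/\eta,\qquad r_s=\lambda_s\tau,\qquad
\beta_s=3h/(5r_s)^2,\qquad T_s=(\ell-s)\ell .
\]

\begin{algorithm}[ht]
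\caption{Proximal Mean Shift for DRNE (PMS-DRNE)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_0\in K$ and $\epsilon\in(0,1]$. Set $Y_0=\{y_0\}$.
\For{$s=1,\dots,\ell$}
\State For each $u\in Y_{s-1}$, let $Z_u$ collect $\lceil e^{2h}\rceil$
independent outputs of $\Prox(u,\lambda_s)$.
\State Set $Z^s=\bigcup_uZ_u$. For $y\in K$, define a probability vector on $Z^s$ by
\[
\nu_y=\sum_{u\in Y_{s-1}}\phi_u(y)\,\mathrm{Unif}(Z_u),\qquad
\phi_u(y)=\frac{e^{-2H\|y-u\|/r_s}}{\sum_{u'\in Y_{s-1}}e^{-2H\|y-u'\|/r_s}} .
\]
\State If $s<\ell$, let $Y_s$ collect $\lceil e^{636T_sh}\rceil$ independent
outputs of $\Shift(\nu_u,\beta_s,T_s)$ for each $u\in Y_{s-1}$.
\EndFor
\State For $z\in Z^\ell$, estimate $\Gap(z)$ by $\lceil16/\epsilon^2\rceil$
projected subgradient steps on each $J_i(\cdot,z_{-i})$.
\State \textbf{Return} the point with the smallest estimate.
\end{algorithmic}
\end{algorithm}

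\subsection{Convergence Analysis}
Both theorems below are proved in Appendix~\ref{app}.

\begin{theorem}[Oracle complexity]\label{th:upper}
Under Assumptions~\ref{as:mon} and~\ref{as:bd}, Algorithm~\ref{alg} returns an
$\epsilon$-DRNE with probability at least $0.99$. For an absolute constant $C$,
the number of its oracle calls is at most
\[
m\exp\Big(C\Big(1+\frac{\Gamma^2}{\eta^2}\Big)
\log^7\frac{n\Lambda(2+\Gamma)}{\epsilon}\Big).
\]
\end{theorem}

\begin{remark}
The other operations are sampling, projections, linear maximization over $P_i$,
and the explicit convex programs \eqref{energy}. The constants are large: the
method serves to identify the complexity and is not meant for practical use.
\end{remark}

Call $P_i$ \emph{symmetric} if it is invariant under permutations of the
scenarios. For such sets, $q_i$ is always taken to be uniform. The next theorem
applies to any given symmetric sets; only the strategy sets and the costs are
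chosen adversarially.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$,
$m\ge C$, $\epsilon\in(0,1]$ and $\mu\in[0,1]$. Let
$P_1,\dots,P_n\subseteq\Delta_m$ be nonempty, convex, compact and symmetric, and
suppose that $I=\{i:\gamma_i^2\ge C\eta^2\log m\}$ is nonempty. Then there are
boxes $K_i$ and random costs satisfying Assumptions~\ref{as:mon}
and~\ref{as:bd}, with $\Lambda=1$, on which every randomized algorithm making at
most
\[
\exp\Big(c\sum_{i\in I}\min\{\gamma_i^2/\eta^2,\sqrt m\}\Big)
\]
oracle calls finds an $\epsilon$-DRNE with probability at most $1/3$. In these
games, every $F_p$ is the gradient of a convex quadratic known to the algorithm.
\end{theorem}

\begin{corollary}\label{cor}
Fix $n\ge2$ symmetric ambiguity sets with $m\ge C$ and
$C\log m\le\gamma_i^2/\eta^2\le\sqrt m$ for all $i$. Let $\mathcal N$ be the
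least number of calls that suffices to find an $\epsilon$-DRNE with probability
$2/3$ in all games with these sets that satisfy Assumptions~\ref{as:mon}
and~\ref{as:bd}. Then
\[
\log\mathcal N=\tilde\Theta\Big(\frac{\gamma_1^2+\dots+\gamma_n^2}
{\epsilon\max\{\epsilon,\mu\}}\Big).
\]
\end{corollary}

\begin{remark}
The lower end of this range is where $e^{\gamma_i^2/\eta^2}$ overtakes a fixed
power of $m$. Some upper end is necessary, because a grid search over $P$ has
exponent $\tilde\cO(nm)$. We do not claim tightness outside the range or for
every nonsymmetric set.
\end{remark}

\section{Application to Risk-Averse Games}\label{sec:app}

A player who minimizes a coherent risk measure is a robust player whose ambiguity
set is the risk envelope. With equally likely scenarios, law-invariant risk
measures and $\phi$-divergence balls give symmetric sets. The table lists the
resulting complexity for $n$ players with the same set, for $\mu=0$ and within
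the range of Corollary~\ref{cor}.

\begin{center}
\begin{tabular}{lll}
\toprule
Ambiguity set & Order of $\gamma_i^2$ & Complexity $\mathcal N$\\
\midrule
Simplex & $\log m$ & $m^{\tilde\Theta(n/\epsilon^2)}$\\
Total variation ball, radius $\rho\le\frac12$ & $\rho^2\log m$ &
$m^{\tilde\Theta(n\rho^2/\epsilon^2)}$\\
$\mathrm{CVaR}_\alpha$, with $\frac1m\le1-\alpha\le\frac12$ &
$\log\frac1{1-\alpha}$ & $(1-\alpha)^{-\tilde\Theta(n/\epsilon^2)}$\\
KL ball, radius $\rho\le\log m$ & $\rho$ & $e^{\tilde\Theta(n\rho/\epsilon^2)}$\\
\bottomrule
\end{tabular}
\end{center}

The first two upper estimates of $\gamma_i$ follow from
$|X_j|\le\sqrt{\log(2m)}$. The last two follow from the Donsker--Varadhan
inequality, which gives $\gamma_i^2=\cO(\max_{p_i\in P_i}\KL(p_i\|q_i))$; recall
that the CVaR envelope is $\{p_i\in\Delta_m:p_i\le q_i/(1-\alpha)\}$. For the
lower estimates, testing a multiple of the indicator of a set $A$ gives
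\[
\gamma_i\ge\big(p_i(A)-q_i(A)\big)\sqrt{\log(1+1/q_i(A))}.
\]
Take $|A|=1$ in the first two rows and $|A|=\lfloor(1-\alpha)m\rfloor$ in the
third. A KL ball with $\rho\ge\log2$ contains the CVaR envelope with
$1-\alpha=e^{-\rho}$. A smaller KL ball allows a mass of order $\sqrt\rho$ to be
moved onto half of the scenarios.

\appendix
\section{Proofs}\label{app}

We begin with two standard facts, on changes of measure and on random nets.

\begin{lemma}\label{lem:prob}
(a) If $\mathbb Q(A)\ge\frac12$ and $\KL(\mathbb Q\|\mathbb P)\le a$, then
$\mathbb P(A)\ge\frac14e^{-2a}$.

(b) Suppose that a random point $W$ satisfies
$\mathbb P(\|W-x\|\le r)\ge e^{-a}$ for every $x\in X$. Then
$\lceil e^{2a}\rceil$ independent copies of $W$ form a $3r$-net of $X$, except
with probability at most $\exp(a-e^a)$.
\end{lemma}
\begin{proof}
(a) Data processing gives $a\ge\mathbb Q(A)\log(1/\mathbb P(A))-\log2$.

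(b) Points of $X$ at mutual distance greater than $2r$ have disjoint $r$-balls,
so there are at most $e^a$ of them. A maximal such family is a $2r$-net. Each of
its $r$-balls is missed by all copies with probability at most $\exp(-e^a)$.
\end{proof}

\begin{definition}[Resolvent]
For $p\in P$, $\lambda>0$ and any $y$, let $R^p_\lambda(y)$ be the point $x\in K$
for which some $g\in F_p(x)$ satisfies
\begin{equation}\label{res}
\langle\lambda g+x-y,\ x'-x\rangle\ge0\qquad\text{for all }x'\in K .
\end{equation}
\end{definition}
Condition \eqref{res} describes the equilibria of the game with costs
$\lambda\sum_jp_{ij}f_{ij}(x)+\frac12\|x_i-y_i\|^2$. One exists by Kakutani's
theorem, and it is unique by monotonicity of $F_p$.

\begin{lemma}\label{lem:res}
The maps $R^p_\lambda$ and $\mathrm{Id}-R^p_\lambda$ are nonexpansive, and
$R^p_\lambda(y)$ is continuous in $(p,y)$. If $x=R^p_\lambda(y)$ and
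$x'=R^p_{\lambda'}(y')$, then
\begin{equation}\label{resid}
\frac{\|y'-x'\|}{\lambda'}\le\frac{\|y-x\|}{\lambda}+\frac{\|y'-x\|}{\lambda'} .
\end{equation}
\end{lemma}
\begin{proof}
For $\lambda=\lambda'$, adding two copies of \eqref{res} gives
$\|x-x'\|^2\le\langle y-y',x-x'\rangle$. This implies both nonexpansiveness
claims. Next, write the vector in \eqref{res} as $g=[\sum_jp_{ij}\tilde g_{ij}]_i$
with $\tilde g_{ij}\in\partial_{x_i}f_{ij}(x)$, and put
$g'=[\sum_jp'_{ij}\tilde g_{ij}]_i$. Then $x=R^{p'}_\lambda(y+\lambda(g'-g))$, so
$\|x-R^{p'}_\lambda(y)\|\le\lambda\max_i\|p_i-p_i'\|_1$. This proves continuity.
Finally, $x=R^p_{\lambda'}(x+\frac{\lambda'}{\lambda}(y-x))$, so
$\|x-R^p_{\lambda'}(x)\|\le\frac{\lambda'}{\lambda}\|y-x\|$. Nonexpansiveness of
$\mathrm{Id}-R^p_{\lambda'}$ now gives \eqref{resid}.
\end{proof}

\begin{lemma}[Proximal step]\label{lem:prox}
For all $p\in P$, $y\in K$ and $\lambda>0$,
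\[
\mathbb P\big(\|\Prox(y,\lambda)-R^p_\lambda(y)\|\le\lambda\tau\big)\ge e^{-h}.
\]
\end{lemma}
\begin{proof}
We construct another law $\mathbb Q$ for the draws, under which $G^t$ is unbiased
for $F_p$. Fix a player and drop the index $i$. Put $d=p-q$, $w=\|d\|_1$ and
$u_j=\sqrt{\log(1+|d_j|/(wq_j))}$, with $u=0$ if $d=0$. The vectors
$[\sign(d_j)u_j]_j$ and $[\sign(d_j)\sqrt{\log2}]_j$ are feasible in
Definition~\ref{def:gamma}. Since also $w\le2$, we obtain
\[
\sum_j|d_j|u_j\le\gamma,\qquad w\le2\theta .
\]
If $\gamma=0$, then $d=0$ and $a=0$, and we leave the law unchanged. Otherwise
set
\[
l_j=1+\Big\lfloor\frac{\theta u_j}{4\gamma}\Big\rfloor,\qquad
a_j=\frac{4l_j}{\theta},\qquad b_j=\frac{|d_j|}{a_j}.
\]
Then $u_j/\gamma\le a_j\le4/\theta+u_j/\gamma$ and
$\sum_jb_jl_j=\theta w/4\le\theta^2/2$.

Under $\mathbb Q$, the pair $(a,j)$ equals $(\sign(d_j)a_j,j)$ with probability
$b_j$. With the remaining probability, $a=0$ and $j$ has law $q$. The index $j'$
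is unchanged. The mean of the player's block of $G^t$ is now
$\sum_jp_jg_j(x^t)$, and
\[
\E_{\mathbb Q}a^2=\sum_j|d_j|a_j\le4w/\theta+1\le9 .
\]
On $\{a=0\}$ the likelihood ratio is at most $(1-\theta^2/2)^{-1}\le e^{\theta^2}$.
At the $j$th nonzero atom it equals
$2^{l_j}|d_j|/(l_j\theta q_j)\le e^{2l_j+u_j^2}$. The relative entropy of one
draw is therefore at most
\[
\theta^2+2\sum_jb_jl_j+\sum_jb_ju_j^2\le2\theta^2+\gamma\sum_j|d_j|u_j\le3\gamma^2 .
\]
Making this change independently for all players and steps gives
$\KL(\mathbb Q\|\mathbb P)\le3k\Gamma^2$.

Let $x^*=R^p_\lambda(y)$, with $g^*$ as in \eqref{res}. Then
$x^*=\mathcal P_K(\frac t{t+1}x^*+\frac1{t+1}(y-\lambda g^*))$, so \eqref{prox}
yields
\[
(t+1)^2\|x^{t+1}-x^*\|^2\le\|t(x^t-x^*)-\lambda(G^t-g^*)\|^2 .
\]
Under $\mathbb Q$, and given the past, $G^t$ has mean in $F_p(x^t)$ and second
moment at most $16\sum_iL_i^2\le16$. Also $\|g^*\|\le1$. By monotonicity the
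cross term has nonpositive mean, so
\[
(t+1)^2\E_{\mathbb Q}\|x^{t+1}-x^*\|^2\le t^2\E_{\mathbb Q}\|x^t-x^*\|^2+25\lambda^2 .
\]
Hence $\E_{\mathbb Q}\|x^k-x^*\|^2\le25\lambda^2/k\le\lambda^2\tau^2/2$. Markov's
inequality and Lemma~\ref{lem:prob}(a) give a probability of at least
$\frac14e^{-6k\Gamma^2}\ge e^{-h}$.
\end{proof}

The next lemma is the main tool. Iterating $\Psi_\nu$ a total of $T$ times moves
a point by $\cO(\sqrt T\delta)$, yet the result can be guessed to precision
$2^{-T}\delta$ at an entropy cost that is only linear in $T$.

\begin{lemma}[Mean shift step]\label{lem:shift}
The map $(\nu,x)\mapsto\Psi_\nu(x)$ is continuous on positive $\nu$. Let
$\delta>0$ satisfy $b\triangleq\beta\delta^2\ge1$, let $T\ge1$, and suppose that
\begin{equation}\label{dense}
\nu\{z:\|z-x\|\le\delta\}\ge e^{-b}.
\end{equation}
(a) The $T$th iterate satisfies $\|\Psi_\nu^T(x)-x\|\le\sqrt{3T/2}\,\delta$.

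(b) If $\max_z|\log(\nu_z/\hat\nu_z)|\le2^{-T}$, then $\Shift(\hat\nu,\beta,T)$
is within $2^{-T}\delta$ of $\Psi^T_\nu(x)$ with probability at least
$e^{-106Tb}$.
\end{lemma}
\begin{proof}
Continuity holds because $\pi_{\nu,x}$ is the unique minimizer of a jointly
continuous function on a compact set.

(a) Put $\Phi(x)=\min_\pi\mathcal E_{\nu,x}(\pi)\ge0$, $x_t=\Psi_\nu^t(x)$ and
$V(\pi)=\sum_z\pi_z\|z-\bar\pi\|^2$. Then
\[
\mathcal E_{\nu,x}(\pi)=\KL(\pi\|\nu)+\beta V(\pi)+2\beta\|\bar\pi-x\|^2 .
\]
Using $\pi_{\nu,x_t}$ as a competitor at $x_{t+1}$ gives
$\Phi(x_{t+1})\le\Phi(x_t)-2\beta\|x_{t+1}-x_t\|^2$. Using in \eqref{energy} the
law $\nu$ conditioned on the ball in \eqref{dense} gives $\Phi(x_0)\le3b$.
Therefore
\begin{equation}\label{var}
\sum_t\|x_{t+1}-x_t\|^2\le\tfrac32\delta^2,\qquad
V(\pi_{\nu,x_t})\le3\delta^2\quad\text{for all }t .
\end{equation}
The Cauchy--Schwarz inequality proves (a).

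(b) We first show that, for arbitrary $x,\hat x$ and
$\zeta=\max_z|\log(\nu_z/\hat\nu_z)|$,
\begin{equation}\label{stab}
\KL(\pi_{\nu,x}\|\pi_{\hat\nu,\hat x})\le2\beta\|x-\hat x\|^2+\zeta^2/2 .
\end{equation}
Call the two minimizers $\pi$ and $\hat\pi$, and let $v$ be the mean of $\pi$
minus the mean of $\hat\pi$. The entropy term makes all their entries positive,
so first-order optimality reads
\[
\log\pi_z=\log\nu_z-\beta\|z\|^2+2\beta\langle2x-\bar\pi,z\rangle+\text{const}.
\]
Subtract the same identity for $\hat\pi$, multiply by $\pi_z-\hat\pi_z$, and sum:
\[
\KL(\pi\|\hat\pi)+\KL(\hat\pi\|\pi)\le
\zeta\|\pi-\hat\pi\|_1+2\beta\langle2(x-\hat x)-v,v\rangle .
\]
The inner product is at most $\|x-\hat x\|^2$. By Pinsker's inequality,
$\zeta\|\pi-\hat\pi\|_1\le\zeta^2/2+\KL(\hat\pi\|\pi)$. This proves \eqref{stab}.

By \eqref{dense}, $\|\hat x_0-x_0\|\le\delta$ with probability at least
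$e^{-b-1}\ge e^{-2b}$. Condition on a value of $\hat x_t$ with
$\|\hat x_t-x_t\|\le2^{-t}\delta$, where $t<T$. If the next $24\cdot4^t$ points
were drawn from $\pi_{\nu,x_t}$, then by \eqref{var} and Markov's inequality
their average would be within $2^{-t-1}\delta$ of $x_{t+1}$ with probability at
least $\frac12$. By \eqref{stab}, the relative entropy of those draws with
respect to the actual ones is at most
\[
24\cdot4^t\big(2b\,4^{-t}+\tfrac124^{-T}\big)\le51b .
\]
By Lemma~\ref{lem:prob}(a), $\|\hat x_{t+1}-x_{t+1}\|\le2^{-t-1}\delta$ with
conditional probability at least $\frac14e^{-102b}\ge e^{-104b}$. Multiplying
these bounds proves (b).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upper}.}
Since $\sum_sT_s\le\ell^3/2$, every list satisfies
$|Y_s|\le\exp(640h\sum_{s'}T_{s'})\le e^H$.

\emph{Step 1: a continuous selection.} Alongside the run we construct continuous
maps $x_s,y_s:P\to K$, which are used only in the analysis. Start with the
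constant map $y_0(p)=y_0$. The induction hypothesis for stage $s$ is that
$y_{s-1}$ is continuous, is determined by the earlier stages, and satisfies
\begin{equation}\label{ind}
\dist(y_{s-1}(p),Y_{s-1})\le e_s\triangleq2^{-T_s}r_s/(4H)
\qquad\text{for all }p\in P .
\end{equation}
We assume that every application of Lemma~\ref{lem:prob}(b) below succeeds.
Step~4 bounds the probability of a failure.

Define $x_s(p)=R^p_{\lambda_s}(y_{s-1}(p))$. By Lemmas~\ref{lem:prox}
and~\ref{lem:prob}(b), each $Z_u$ is a $3r_s$-net of
$\{R^p_{\lambda_s}(u):p\in P\}$. Fix $p$ and put $y=y_{s-1}(p)$. Some
$u\in Y_{s-1}$ is within $r_s$ of $y$. Hence the points $u$ with $\|u-y\|>2r_s$
have total weight $\sum\phi_u(y)\le e^He^{-2H}\le\frac12$. For each of the other
points $u$, nonexpansiveness shows that $Z_u$ has a point within $5r_s$ of
$x_s(p)$. Consequently
\begin{equation}\label{mass}
\nu_{y_{s-1}(p)}\{z:\|z-x_s(p)\|\le5r_s\}\ge\frac1{2\lceil e^{2h}\rceil}\ge e^{-3h}.
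\end{equation}
This is \eqref{dense} with $\delta=5r_s$, $b=3h$ and $\beta=\beta_s$.

For $s<\ell$, define
\[
y_s(p)=\Psi^{T_s}_{\nu_{y_{s-1}(p)}}(x_s(p)).
\]
This map is continuous, takes values in the convex hull of $Z^s$, and is
determined before the calls to $\Shift$ in stage $s$. The formula for the weights
gives
\[
\max_z|\log(\nu_y(z)/\nu_u(z))|\le4H\|y-u\|/r_s ,
\]
which is at most $2^{-T_s}$ when $\|y-u\|\le e_s$. For each $u\in Y_{s-1}$, we
may thus apply Lemmas~\ref{lem:shift}(b) and~\ref{lem:prob}(b), with
$a=318T_sh$, to the set $\{y_s(p):\|y_{s-1}(p)-u\|\le e_s\}$. By \eqref{ind},
these sets cover $y_s(P)$. So $Y_s$ is a net of $y_s(P)$ of radius
\[
15\cdot2^{-T_s}r_s=30\cdot2^{-\ell}\,2^{-T_{s+1}}r_{s+1}\le e_{s+1},
\]
where we used \eqref{ell}. This completes the induction.

\emph{Step 2: the residual stays small.} Put
$\rho_s(p)=\|y_{s-1}(p)-x_s(p)\|/\lambda_s$. The diameter bound gives
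$\rho_1\le\eta/4$. By \eqref{resid} and Lemma~\ref{lem:shift}(a),
\[
\rho_{s+1}\le\rho_s+\sqrt{3T_s/2}\;5r_s/\lambda_{s+1}\le\rho_s+13\ell\tau .
\]
Hence $\rho_\ell(p)\le\eta/4+13\ell^2\tau=\eta/2$ for every $p$.

\emph{Step 3: the list contains an approximate DRNE.} The correspondence
\[
p\mapsto\prod_i\ \operatorname*{argmax}_{p_i'\in P_i}\ \sum_jp'_{ij}f_{ij}(x_\ell(p))
\]
on $P$ has a closed graph and nonempty convex values. By Kakutani's theorem it
has a fixed point $p^*$. Put $x^*=x_\ell(p^*)$, and let $g\in F_{p^*}(x^*)$ be as
in \eqref{res}. Applying Assumption~\ref{as:mon}(iii) to points that differ in
one block shows that $\sum_jp^*_{ij}f_{ij}(\cdot,x^*_{-i})$ is $\mu$-strongly
convex on $K_i$. For $x\in K$ and $r=\|x-x^*\|\le1$, it follows that
\begin{align*}
\sum_i\big(J_i(x^*)-J_i(x_i,x^*_{-i})\big)
&\le\sum_{i,j}p^*_{ij}\big(f_{ij}(x^*)-f_{ij}(x_i,x^*_{-i})\big)\\
&\le\langle g,x^*-x\rangle-\tfrac\mu2r^2\ \le\ \tfrac\eta2r-\tfrac\mu2r^2 .
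\end{align*}
The last step uses \eqref{res} and Step~2. The right side is at most $\epsilon/2$
if $\mu\le\epsilon$, and at most $\eta^2/(8\mu)=\epsilon/8$ otherwise. So
$\Gap(x^*)\le\epsilon/2$. By \eqref{mass} and \eqref{ell}, some $z\in Z^\ell$ has
$\|z-x^*\|\le5r_\ell\le2^{-\ell}\le\epsilon/(8n\Lambda)$. Since $\Gap$ is
$2n\Lambda$-Lipschitz, $\Gap(z)\le3\epsilon/4$.

\emph{Step 4: testing and counting.} A value and a subgradient of
$J_i(\cdot,z_{-i})$ cost $m$ calls. Let $D_i$ be the diameter of $K_i$. The best
value in $\lceil16/\epsilon^2\rceil$ projected subgradient steps is within
$L_iD_i\epsilon/4$ of the minimum, and $\sum_iL_iD_i\le1$. Every estimate thus
lies in $[\Gap(z)-\epsilon/4,\Gap(z)]$, so the output is an $\epsilon$-DRNE.

Lemma~\ref{lem:prob}(b) was used at most $2\ell e^H$ times, conditionally on the
past and always with $a\ge h$. As $e^h\ge2^\ell\ge120H$, the total failure
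probability is at most $2\ell e^He^{h-120H}<0.01$. There are at most
$\ell e^H\lceil e^{2h}\rceil$ runs of $\Prox$, of $2nk$ calls each, and at most
$e^H\lceil e^{2h}\rceil$ tests, of $\cO(nm/\epsilon^2)$ calls each. By
\eqref{ell}, the total is $me^{\cO(H)}$. Finally,
$H=\cO(\ell^7(1+\Gamma^2/\eta^2))$. \hfill$\square$

\bigskip
The lower bound needs two further lemmas. From here on, the symbols for the
parameters of Algorithm~\ref{alg} are free for other uses. The first lemma shows
that a symmetric ambiguity set turns linear scenario costs into a penalty on
every direction of a high-dimensional space.

\begin{lemma}\label{lem:risk}
Let $m\ge4$, and let $P_i$ be convex, compact and symmetric. Put
$b=\lfloor\frac12\log_2m\rfloor$, and let $1\le k\le\sqrt m$ be an integer. There
are $\xi_1,\dots,\xi_m\in\R^{kb}$, of norm at most $1$, such that
\[
\max_{p\in P_i}\sum_jp_j\langle\xi_j,v\rangle\ge\frac{\gamma_i\|v\|_1}{16kb}
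\qquad\text{for all }v\in\R^{kb}.
\]
\end{lemma}
\begin{proof}
Divide the coordinates into $k$ blocks of size $b$. There are $k2^b\le m$ vectors
with entries $\pm b^{-1/2}$ on one block and $0$ elsewhere. List each of them
$\lfloor m/(k2^b)\rfloor$ times. This uses at least half of the indices $j$; set
the remaining $\xi_j$ to $0$. Put $W_j=\langle\xi_j,v\rangle$, so that
$\sum_jW_j=0$. For $X\in\R^m$, define
\[
U_X(t)=\max\Big\{\tfrac1m\sum_j\chi_jX_j:\ \chi\in[0,1]^m,\
\tfrac1m\sum_j\chi_j=t\Big\}.
\]

Fix $t\in[\frac1m,\frac12]$ and put $r=\min\{b,\lfloor\log_2(1/t)\rfloor\}\ge1$.
Then $\log_2(2/t)\le5r$, so $\log(2/t)\le4r$. Split each block into $r$ groups of
size at most $2b/r$. For a group $A$, let $S_{jA}$ be the contribution of its
coordinates to $W_j$. Take
\[
\chi_j=t\prod_A(1+\sign S_{jA}),
\]
with $\sign0=0$. At most $r$ factors differ from $1$, so $\chi\in[0,1]^m$. For a
uniformly chosen $\xi_j$ supported on a given block, the sums $S_{jA}$ in that
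block are independent and symmetric. Hence $\chi$ has mean $t$, and the
conditional mean of $\chi_jW_j$ is $t\sum_A\E|S_{jA}|$.

Khinchin's inequality with the sharp constant \cite{Sza} states that
$\E|\sum_l\varepsilon_la_l|\ge\|a\|/\sqrt2$ for independent uniform signs. It
gives $\E|S_{jA}|\ge\|v_A\|/\sqrt{2b}\ge\sqrt r\|v_A\|_1/(2b)$. Each block
accounts for at least a fraction $1/(2k)$ of the indices, so
\[
U_W(t)\ge\frac{t\sqrt r\,\|v\|_1}{4kb}\ge\frac{\|v\|_1}{8kb}\,t\sqrt{\log(2/t)} .
\]

Let $X$ attain the maximum in Definition~\ref{def:gamma}, and let $X'$ be $X$
minus its mean. Jensen's inequality for $e^{x^2}$ gives
$U_X(t)\le t\sqrt{\log(2/t)}$, and bounds the absolute value of the mean by
$\sqrt{\log2}$. Thus $U_{X'}(t)\le2t\sqrt{\log(2/t)}$. With
$\alpha=\|v\|_1/(16kb)$, we obtain $U_{\alpha X'}\le U_W$ on $[\frac1m,\frac12]$.
The same argument applies to $-X$ and $-v$. Since $U_Y(1-t)=U_{-Y}(t)$ for every
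$Y$ of mean zero, the inequality extends to $[\frac1m,1-\frac1m]$.

This says that $\alpha X'$ is majorized by $W$. By Rado's theorem \cite{MOA},
$\alpha X'$ is then a convex combination of permutations of $W$. The function
$Y\mapsto\max_{p\in P_i}\langle p,Y\rangle$ is convex and permutation invariant.
Its value at $W$ is therefore at least its value at $\alpha X'$, which is
$\alpha\gamma_i$.
\end{proof}

The second lemma is a version of the Euclidean fixed point bound of Rubinstein
\cite{Rub}. We include a short proof, which uses the hidden path of \cite{HPV}
and the usual argument for random chains \cite{CDHS}.

\begin{lemma}\label{lem:brouwer}
There are absolute constants $C_0,d_0$ such that the following holds for
$d\ge d_0$ and $Q=[-d^{-1/2},d^{-1/2}]^d$. There is a random $C_0$-Lipschitz map
$\cT:\R^d\to Q$ for which every algorithm that evaluates $\cT$ at no more than
$e^{d/4000}$ points of $Q$ finds $u\in Q$ with $\|\cT(u)-u\|\le1/120$ with
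probability at most $1/3$.
\end{lemma}
\begin{proof}
Let $N=\lfloor e^{d/2000}\rfloor$, and let $v_0,\dots,v_N$ be independent uniform
vertices of $Q$. For fixed $u\in Q$, Hoeffding's inequality gives
$\mathbb P(\langle v_r,u\rangle>a)\le e^{-da^2/2}$. So with probability $1-o(1)$,
all distinct indices satisfy $|\langle v_r,v_t\rangle|\le1/20$. If this fails,
put $\cT\equiv v_0$.

Otherwise, let $v(s)$ be the piecewise linear path with $v(t)=v_t$, extended as a
constant for $s\le0$ and for $s\ge N$. Let $\rho(u)$ be the distance from $u$ to
the path. If $u$ is at distance less than $1/9$ from $[v_t,v_{t+1}]$, then
\begin{equation}\label{tube}
\langle v_t+v_{t+1},u\rangle>0.7,\qquad
\langle v_r,u\rangle<\tfrac14\quad\text{for }r\notin\{t,t+1\}.
\end{equation}
Put $\psi_r(u)=(\langle v_r,u\rangle-\frac14)_+$ and
$s(u)=\sum_rr\psi_r(u)/\sum_r\psi_r(u)$. By \eqref{tube},
$s(u)=t+\psi_{t+1}/(\psi_t+\psi_{t+1})\in[t,t+1]$, with denominator at least
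$1/5$. Thus $s$ is locally Lipschitz on $\{\rho<1/9\}$ with an absolute constant.
Define
\[
\cT(u)=\begin{cases}
v\big(s(u)+3-120\rho(u)\big),&\rho(u)\le\frac1{20},\\[2pt]
(2-20\rho(u))\,v(s(u)-3)+(20\rho(u)-1)\,v_0,&\frac1{20}\le\rho(u)\le\frac1{10},\\[2pt]
v_0,&\rho(u)\ge\frac1{10}.
\end{cases}
\]
The formulas agree on the boundaries. So $\cT$ is locally, and hence globally,
Lipschitz with an absolute constant.

Suppose that $\|\cT(u)-u\|\le1/120$, and let $[v_t,v_{t+1}]$ be a segment nearest
to $u$. If $\cT(u)$ lies on the path, then $\rho(u)\le1/120$ and $\cT(u)=v(s')$
with $s'\ge t+2$. If not, the middle formula applies and $3<s(u)\le t+1$. In both
cases \eqref{tube} holds. Unless $t=N-1$, the point $\cT(u)$ is a convex
combination of vertices $v_r$ with $r\notin\{t,t+1\}$. That would give
$\langle v_t+v_{t+1},u-\cT(u)\rangle>0.6$, which is impossible. Hence $t=N-1$,
and $\langle v_r,u\rangle>\frac14$ for some $r\ge N-1$.

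Now fix the randomness of the algorithm, and regard its output as a last query.
There are at most $N/5$ queries when $d$ is large. Let $\cT^{(k)}$ be the map
built in the same way from $v_0,\dots,v_{4k}$. Simulate the algorithm by
answering its $k$th query $u^k$ with $\cT^{(k)}(u^k)$. Then $u^k$ is independent
of $v_r$ for $r>4(k-1)$. Except with probability $N^2e^{-d/32}=o(1)$, all such
pairs satisfy $\langle v_r,u^k\rangle\le\frac14$.

Assume this event and the near orthogonality above. By \eqref{tube}, any segment
$[v_t,v_{t+1}]$ at distance less than $1/9$ from $u^k$ has $t\le4(k-1)$, and then
$s(u^k)+3\le4k$. It follows that $\cT(u^k)=\cT^{(k)}(u^k)$ for all $k$. The
simulation thus coincides with the true run, and its output is not an approximate
fixed point.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Put $B=9+C_0$, $C_1=8\cdot120^2B(1+C_0^2)$ and $\kappa=C_1\eta$. Take
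$C\ge(128C_1)^2$ so large that $b=\lfloor\frac12\log_2m\rfloor\ge d_0$ whenever
$m\ge C$. Since $\gamma_i^2\le4\log(2m)\le8\log m$ and $I$ is nonempty, we have
$B\eta\le\kappa\le1$. Define
\[
k_i=\Big\lfloor\min\Big\{\frac{\gamma_i^2}{(128\kappa)^2b},\sqrt m\Big\}\Big\rfloor\ge1
\quad(i\in I),\qquad k_i=0\quad(i\notin I).
\]
Put $d_i=k_ib$ and $d=\sum_id_i\ge d_0$. Then
\begin{equation}\label{dim}
d\ge\tfrac12\sum_{i\in I}\min\{\gamma_i^2/(128\kappa)^2,\sqrt m\}.
\end{equation}

\emph{Step 1: the game.} Take $Q$ and $\cT$ from Lemma~\ref{lem:brouwer}, and
split $\R^d$ into blocks of sizes $d_1,\dots,d_n$, some possibly empty. A profile
is a pair $(u,w)\in Q\times Q$. Player $i$ controls $(u_i,w_{i-1})$, with indices
modulo $n$. Let $u^{(i)}$ be $u$ with its $i$th block replaced by $w_i$. As
$n\ge2$, this vector contains no variable of player $i$. With $\xi_{ij}$ from
Lemma~\ref{lem:risk}, set
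\[
\tilde f_{ij}(u,w)=\sqrt{d_i/d}\,\big\langle\xi_{ij},\,u_i-\cT_i(u^{(i)})\big\rangle
+\kappa\|u-w\|^2+\tfrac{B\eta}2\big(\|u\|^2+\|w\|^2\big).
\]
The first term is absent if $d_i=0$. For fixed $p$, the operator of this game is
a constant plus the gradient of the last two terms. It is therefore
$B\eta$-strongly monotone and does not depend on $\cT$.

On $Q\times Q$, each $\tilde f_{ij}$ is $B$-Lipschitz. Its gradient in the
variables of player $i$ has squared norm at most $(36d_i+25d_{i-1})/d$, and these
bounds sum to $61\le B^2$. Now put $\omega=\epsilon/(3\eta)\le\frac13$ and
\[
K=\omega(Q\times Q),\qquad f_{ij}(x)=\frac\omega B\,\tilde f_{ij}(x/\omega).
\]
The diameter of $K$ is $2\sqrt2\,\omega\le1$, and the modulus of monotonicity is
$\eta/\omega\ge\mu$. So both assumptions hold with $\Lambda=1$. One oracle call
is simulated by one evaluation of $\cT$.

\emph{Step 2: approximate equilibria give approximate fixed points.} Let
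$\omega(u,w)$ be an $\epsilon$-DRNE. In the unscaled game, $(u,w)$ has gap at
most $B\epsilon/\omega=3B\eta$. Put $a_i=\|u_i-\cT_i(u^{(i)})\|$ and
$e_i=\|u_i-w_i\|$.

The entries of $u_i-\cT_i(u^{(i)})$ are at most $2/\sqrt d$ in absolute value, so
its $\ell_1$-norm is at least $\sqrt d\,a_i^2/2$. For $i\in I$,
Lemma~\ref{lem:risk} shows that the worst-case mean of the first term of
$\tilde f_{ij}$ is at least
\[
\sqrt{\frac{d_i}d}\cdot\frac{\gamma_i}{16d_i}\cdot\frac{\sqrt d\,a_i^2}2
=\frac{\gamma_i\,a_i^2}{32\sqrt{d_i}}\ge4\kappa a_i^2 .
\]
For $i\notin I$ we have $a_i=e_i=0$.

Let player $i$ deviate to $(\cT_i(u^{(i)}),u_{i-1})$. The first term becomes zero
in every scenario. In $\|u-w\|^2$, block $i-1$ drops from $e_{i-1}^2$ to $0$,
while block $i$ changes from $e_i^2$ to at most
$(a_i+e_i)^2\le3a_i^2+\frac32e_i^2$. The last term grows by at most
$B\eta(d_i+d_{i-1})/(2d)$. Summing the gains over the players gives
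\[
3B\eta\ge\kappa\sum_i\big(a_i^2+e_{i-1}^2-\tfrac12e_i^2\big)-B\eta
\ge\frac\kappa2\sum_i(a_i^2+e_i^2)-B\eta .
\]
Since $\|u^{(i)}-u\|=e_i$, we conclude that
\[
\|u-\cT(u)\|^2\le\sum_i(a_i+C_0e_i)^2\le(1+C_0^2)\frac{8B\eta}{\kappa}=120^{-2}.
\]
By Lemma~\ref{lem:brouwer}, an algorithm with at most $e^{d/4000}$ calls succeeds
with probability at most $1/3$. Together with \eqref{dim}, this proves the
theorem. \hfill$\square$

\end{document}
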